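\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Limits on the Discretization Noise in the Hopfield Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When Hebbian couplings are rounded one at a time, the local fields acquire a noise whose variance is given by Sompolinsky's formula. Sasaki and Aonishi used this formula to choose the bit width and the range of the couplings. We study how much of the noise remains when the symmetric coupling matrix is chosen as a whole. We take $\alpha N$ unbiased random patterns, with $0<\alpha<1$ and $N\to\infty$, and measure the mean-square error of the local fields on random cues of overlap $m$ with a pattern. For real couplings of limited range, we determine the minimum of this error exactly. On the stored patterns it vanishes if and only if the range reaches an explicit critical value, which is $1.36$ standard deviations of a Hebbian coupling at $\alpha=0.138$. For discrete couplings, we construct a polynomial-time rounding and compute its error. With two coupling values at $\alpha=0.138$, the error on the stored patterns is one tenth of that of clipped synapses, although the error on unrelated states increases. For every fixed finite alphabet symmetric about zero, a lower bound shows that the construction is optimal as $\alpha\to0$, where it multiplies the best entrywise noise by $1-m^2$.
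\end{abstract}

\section{Introduction}

A digital Ising machine keeps each coupling in a short register. Its designer has to choose both the number of levels and the interval that they cover. The Hopfield model \cite{hopfield,ags} is a convenient test of these choices, because the local fields that the hardware should produce are known explicitly.

Sompolinsky \cite{sompolinsky} argued that applying a nonlinear function to each Hebbian coupling amounts to adding Gaussian noise of a computable strength $\Delta$. Sasaki and Aonishi \cite{sa} applied this theory to integer and fixed-point formats. The bit width and the range enter their critical capacity only through $\Delta$. They found that a range of one standard deviation holds the capacity at $0.1287$ however many bits are used, and that eight bits and about three standard deviations nearly restore the value $0.138$. Within this approach one can still tune the levels, and the best choice is the Lloyd--Max quantizer \cite{max}.

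However, the hardware does not require the couplings to be rounded separately. Errors can be made to cancel, as in sigma-delta modulation \cite{dd} and the quantization of feedforward networks \cite{ls}. Redundancy can also reduce the range, as in Kashin representations \cite{lv}. For a single neuron, there is an extensive theory of optimized discrete weights \cite{gs,lsz,hss}. These works treat one weight vector at a time. In an Ising model every coupling serves two neurons, so the rows cannot be chosen independently. To our knowledge, the least noise compatible with this symmetry has not been determined.

In this paper, we find the exact minimum of the noise over all symmetric real matrices of a given range, and the critical range at which the noise on the stored patterns disappears (Theorem~\ref{th:range}). We then construct correlated roundings for any centered, bounded discretization function with positive gain and obtain a formula that replaces Sompolinsky's (Theorem~\ref{th:round}). Finally, we prove a lower bound for finite alphabets, which the construction attains in the limit of low loading (Theorem~\ref{th:lower}). The results concern local fields and one step of retrieval. We do not compute an equilibrium capacity.

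The proofs adapt several existing ideas. We expand matrices in graph polynomials \cite{amp}, in a two-root version of the calculus of Jones and Pesenti \cite{jp}; related methods appear in Refs.~\cite{gjkp,denoise}. The construction combines Bolthausen's iteration \cite{bolthausen}, the filters of orthogonal message passing \cite{maping}, and Montanari's incremental scheme \cite{montanari}. A fixed-point stage followed by an incremental stage has been used for perceptrons \cite{es,hss}. The use of such an iteration to certify a convex optimum follows Bayati and Montanari \cite{bm}.

\section{Model}

Fix $\alpha\in(0,1)$ and let $p=\lfloor\alpha N\rfloor$. The pattern entries $\xi_i^\mu$ are independent uniform signs. We put
\[
X_{i\mu}=\frac{\xi_i^\mu}{\sqrt N},\qquad
T_{ij}=\frac1{\sqrt p}\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu\quad(i\ne j),\qquad T_{ii}=0 .
\]
For two arrays of the same shape, $\langle Y,Y'\rangle$ denotes the \emph{average} of the entrywise products, and $\|Y\|^2=\langle Y,Y\rangle$. The letter $z$ denotes a standard Gaussian variable, with density $\varphi$. ``With high probability'' refers to $N\to\infty$ with all other parameters fixed.

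The couplings are $J_{ij}=(\sqrt p/N)M_{ij}$, so that $M=T$ is the Hebb rule. A \emph{coupling matrix} is any symmetric $M$ with zero diagonal and positive gain $g(M)$. Its gain and relative range are
\[
g(M)=\langle M,T\rangle,\qquad r(M)=\max_{i,j}|M_{ij}|/g(M).
\]
The gain is exactly the average of the signal $\xi_i^\mu\sum_jJ_{ij}\xi_j^\mu$ over $i$ and $\mu$. In the notation of Ref.~\cite{sa}, $g$ is $J$ and $r$ is $n_\sigma/J$.

A \emph{cue of overlap} $m\in[0,1]$ is obtained by choosing $\mu$ uniformly and drawing independent spins with $\E s_j=m\xi_j^\mu$. We rescale $M$ to unit gain and compare its local fields on the cue with the Hebbian ones. Separating the mean and the variance of the spins, we find that the mean-square difference is $(p/N)\nu_m(M)$, where
\begin{equation}\label{eq:nu}
\nu_m(M)=m^2\|YX\|^2+(1-m^2)\|Y\|^2,\qquad Y=M/g(M)-T .
\end{equation}
We call $\nu_m$ the \emph{noise}. It is unchanged when $M$ is multiplied by a positive constant.

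A \emph{discretization function} is a bounded measurable $f$ with $\E f(z)=0$ and $\E zf(z)>0$. Let $f_d$ be its coefficients in the orthonormal Hermite polynomials $h_d$, and put
\[
\rho(t)=\sum_{d\ge2}(f_d/f_1)^2t^d,\qquad
\delta=\rho(1)=\frac{\E f(z)^2}{(\E zf(z))^2}-1 .
\]
Since $f$ is not linear, $\rho$ is strictly convex, and $\rho'(0)=0$. For the entrywise rules $M_{ij}=f(T_{ij})$ of Ref.~\cite{sa}, the signal-to-noise analysis gives the noise $\delta$ at every $m$, and $\Delta^2=\alpha\delta$. Thus $\alpha\nu_m$ extends $\Delta^2$ to arbitrary coupling matrices.

\section{Theory}

\subsection{Errors Invisible to the Stored Patterns}

Let $w,w'$ be independent samples of the Marchenko--Pastur law of $XX^{\mathsf T}$. This law has mean $\alpha$, an atom $1-\alpha$ at zero, and density $\sqrt{(w_+-w)(w-w_-)}/(2\pi w)$ between $w_\pm=(1\pm\sqrt\alpha)^2$. Define
\[
\ell=\frac{w+w'}{2\alpha},\qquad \ell_m=m^2\ell+1-m^2,\qquad
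\theta=\alpha(2-\alpha),\qquad b=\frac{\theta}{1-\theta}.
\]
The variable $\ell$ describes the spectrum of the form $\|YX\|^2$ on symmetric matrices. We have $\E\ell=1$ and $\Pr[\ell=0]=1-\theta$, so only a fraction $\theta$ of the directions affects the fields of the stored patterns.

Our construction applies $f$ to a modified Hebb matrix. The modification is built in stages. Each stage predicts the final rounding error and compensates for part of its visible component. This is made precise in Appendices~\ref{app:gauss} and \ref{app:construct}.

\subsection{Minimal Noise and Critical Range}

Let $\nu_m^{\min}(r)$ be the minimum of $\nu_m(M)$ over all real coupling matrices with $r(M)\le r$. Since $g(M)\le(\sqrt{2/\pi}+o(1))\max|M_{ij}|$, no fixed range below $\sqrt{\pi/2}$ is feasible.

For a parameter $c>0$, put
\[
a=\Pr[|z|<c],\qquad \delta=a^{-2}\,\E\min(z^2,c^2)-1 .
\]
When $m=1$, we require $a<\theta$. The order parameter $x>0$ is the unique solution of
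\begin{equation}\label{eq:x}
\E k=1,\qquad k=\frac1{1-a+x\ell_m},
\end{equation}
and it determines
\begin{equation}\label{eq:curve}
t_0=1-\delta\Var k,\qquad r=\frac{c}{a\sqrt{t_0}},\qquad
F=\frac{\delta\,\E[\ell_mk^2]}{t_0}.
\end{equation}
We also define the critical range $r_c$ by
\begin{equation}\label{eq:rc}
r_c^2=\frac{(1-\theta)c_*}{\theta\,[2\varphi(c_*)-(1-\theta)c_*]},
\qquad \Pr[|z|<c_*]=\theta .
\end{equation}

\begin{theorem}\label{th:range}
Fix $\alpha\in(0,1)$ and $m\in[0,1]$.
\begin{enumerate}
\item[(i)] For every allowed $c$, with $r$ and $F$ as in Eq.~\eqref{eq:curve}, $\nu_m^{\min}(r)\to F>0$ in probability. As $c$ varies, $r$ covers $(\sqrt{\pi/2},\infty)$ if $m<1$, and $(\sqrt{\pi/2},r_c)$ if $m=1$.
\item[(ii)] For every $r\ge r_c$, $\nu_1^{\min}(r)\to0$ in probability.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:range}. At $m=0$ we have $k=1$, and entrywise clipping is optimal.

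The minimum is a lower bound for every number of bits and every method of computing $M$. It is approached quickly as the number $n\ge2$ of bits grows. Indeed, round a minimizer of unit gain to the uniform grid of $2^n-1$ points in $[-r,r]$, independently and without bias above the diagonal. This changes the gain by $o(1)$ and adds at most $r^2/(2^n-2)^2$ to the expectation of the quadratic form in Eq.~\eqref{eq:nu}.

\subsection{Correlated Rounding}

For a discretization function $f$, define
\begin{equation}\label{eq:q}
q=\sup\{t\in[0,1):b\rho'(t)\le1\},\qquad t_*=q-b\rho(q),
\end{equation}
\begin{equation}\label{eq:shaped}
\bar\nu_1=\frac1{t_*}\int_q^1\Bigl(\sqrt{\rho'(t)}-\frac1{\sqrt b}\Bigr)^2dt,
\qquad \bar\nu_0=\frac{1+\delta}{t_*}-1,
\end{equation}
and $\bar\nu_m=m^2\bar\nu_1+(1-m^2)\bar\nu_0$.

\begin{theorem}\label{th:round}
Fix $\alpha\in(0,1)$, a discretization function $f$, and $\eta>0$. There is a deterministic algorithm, polynomial in $N$, whose output is with high probability a coupling matrix $M$ with the following properties. Its off-diagonal entries lie in the closure of the set of values of $f$, and
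\[
|\nu_m(M)-\bar\nu_m|\le\eta\qquad(0\le m\le1).
\]
Moreover, after one parallel zero-temperature update of a cue of overlap $m$, the expected overlap with the cued pattern is within $\eta$ of $\operatorname{erf}\bigl(m/\sqrt{2\alpha(1+\bar\nu_m)}\bigr)$.
\end{theorem}

The proof is given in Appendix~\ref{app:construct}. Sompolinsky's noise is $\delta=\int_0^1\rho'(t)\,dt$. Equation~\eqref{eq:shaped} removes the part of this integral below $q$ and reduces the rest. In exchange, the gain is multiplied by $\sqrt{t_*}$.

For $f=\sgn$, we have $\rho(t)=\arcsin t-t$ and $q=\sqrt{1-\theta^2}$. The substitution $t=\cos u$ gives
\begin{equation}\label{eq:sign}
t_*\bar\nu_1=\arcsin\theta+(b^{-1}-1)(1-q)
-\frac2{\sqrt b}\Bigl(\sqrt{\theta(1+\theta)}-\operatorname{arsinh}\sqrt\theta\Bigr).
\end{equation}
In particular, $\bar\nu_1\sim\alpha/3$ as $\alpha\to0$, whereas clipped synapses have noise $\pi/2-1$ at every loading rate.

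\subsection{Lower Bound for a Finite Alphabet}

Let $\Sigma=-\Sigma$ be a set of $K\ge2$ real numbers, such as an integer format. Put
\[
D_\Sigma=\min_{\lambda>0}\E\dist(z,\lambda\Sigma)^2,\qquad
\delta_\Sigma=\frac{D_\Sigma}{1-D_\Sigma}.
\]
Since $\min_\lambda\E(z-\lambda f(z))^2=\delta/(1+\delta)$, the number $\delta_\Sigma$ is the least $\delta$ of any $\Sigma$-valued discretization function. It is attained by rounding to the nearest level at the optimal scale.

\begin{theorem}\label{th:lower}
Fix $\alpha\in(0,1)$ and $\Sigma$. With high probability, every coupling matrix with off-diagonal entries in $\Sigma$ satisfies
\[
\nu_0(M)\ge\delta_\Sigma-o(1),\qquad \nu_1(M)\ge10^{-5}K^{-2-8/\alpha}.
\]
For each $m\in[0,1]$, the minimum of $\nu_m$ over these matrices tends in probability to $(1-m^2)\delta_\Sigma$ when first $N\to\infty$ and then $\alpha\to0$. The algorithm of Theorem~\ref{th:round} attains this limit as $\eta\to0$.
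\end{theorem}

The proof is given in Appendix~\ref{app:lower}.

\section{Discussion}

Table~\ref{tab} evaluates Eqs.~\eqref{eq:rc}--\eqref{eq:sign}.

\begin{table}[h]
\centering
\begin{tabular}{c|c|ccc}
$\alpha$ & $r_c$ & $\bar\nu_1$ & $\bar\nu_0$ & entrywise $\delta$\\\hline
0.05 & 1.290 & 0.018 & 0.665 & 0.571\\
0.10 & 1.329 & 0.039 & 0.768 & 0.571\\
0.138 & 1.360 & 0.057 & 0.854 & 0.571
\end{tabular}
\caption{Critical range, and noise for two-valued couplings ($f=\sgn$).}\label{tab}
\end{table}

We first consider the range. With $n_\sigma=1$ and arbitrarily many bits, the rule of Ref.~\cite{sa} has $r\approx1.465$ and $\delta\approx0.107$. This residual noise causes the saturation at $0.1287$. At $\alpha=0.138$ that range already exceeds $r_c$. The same interval can therefore deliver the same signal, with a noise on the stored patterns that vanishes as the number of bits grows. No bounded entrywise rule has this property.

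We next consider the number of levels. The three-bit rule of Ref.~\cite{sa} uses six nonzero levels. Every six-level entrywise rule has $\delta>0.061$, because the optimal six-level Gaussian quantizer has distortion $0.058$ \cite{max}. At $\alpha=0.138$, two levels with correlated rounding give less noise on the stored patterns. For cues with $m=0.967$, the Hebbian retrieval overlap at capacity \cite{ags}, they give $0.109$. Clipped synapses give $0.571$, and the lower bound is $0.037$. The advantage over clipped synapses holds for $m>0.6$ and is reversed for weak cues.

Several questions remain. Our rounding error is designed using the patterns, so the equilibrium capacity cannot be obtained by substituting $\alpha\bar\nu_m$ for $\Delta^2$ in the replica equations. For a finite alphabet at fixed $\alpha$, the upper and lower bounds do not match, and the gap is large at $m=1$. Finally, the degree of our polynomial running time depends on $\alpha$, $f$ and $\eta$, and we have not studied finite systems numerically.

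\section{Conclusion}

We determined the least mean-square error with which symmetric couplings of limited range can reproduce Hebbian local fields on random cues. On the stored patterns, this error vanishes exactly from the range $r_c$ onward, while any fixed finite alphabet leaves a positive error. At low loading, the best possible improvement over optimal entrywise rounding is the factor $1-m^2$, and a polynomial-time rounding achieves it.

\appendix

\section{Derivation of the Gaussian Description}\label{app:gauss}

\subsection*{Diagrams}

A \emph{diagram} is a finite simple bipartite graph with site vertices and pattern vertices. It has distinct left and right roots, the left root is a site, and every vertex lies on a simple path between the roots. The other vertices are \emph{inner}. The diagram is \emph{square} if its right root is a site, and \emph{rectangular} otherwise. Isomorphisms preserve both roots.

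A \emph{branch} is either an edge joining the roots, or a connected component of the inner vertices together with its edges to the roots. Every branch meets both roots. A diagram is \emph{prime} if it has one branch and is not a single edge. It is \emph{composite} if it has at least two branches.

If $D$ has $u$ inner sites and $u'$ inner patterns, define the array
\[
\widehat D(i,y)=N^{-u/2}p^{-u'/2}\sum\ \prod_{\text{edges }(j,\mu)}\xi_j^\mu .
\]
The sum is over labelings that are injective on each vertex type and give the roots the labels $i,y$. Square arrays have zero diagonal. The path $\tau$ of length two has $\widehat\tau=T$.

We also regard diagrams as random variables. Nonisomorphic primes are independent centered Gaussians, with variance equal to the number of automorphisms. The single edge is an independent uniform sign $\epsilon$. A general diagram is the Wick product of its prime branches, multiplied by $\epsilon$ if the roots are adjacent. Then $\langle D,D'\rangle:=\E DD'$ counts the isomorphisms from $D$ to $D'$.

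By the Wiener chaos decomposition, the square diagrams span the space of centered square-integrable functions of the square primes. We call an element \emph{composite} if it lies in the closed span of the composite diagrams. For square elements, this means chaos of order at least two. Exchanging the roots permutes the square primes. An element fixed by this operation is \emph{symmetric}, and functions of symmetric elements are symmetric.

Let $D^+$ be obtained by attaching a new right root to the old one by an edge. If the right root of $D$ has exactly one neighbor and that neighbor is inner, let $D^-$ be obtained by deleting the root and making its neighbor the root. Otherwise put $D^-=0$. The map $+$ is an isometry with adjoint $-$. For square $U$ and rectangular $V$, we obtain the bounded adjoint operators
\[
\A U=U^++\alpha^{-1/2}U^-,\qquad \A^*V=V^-+\alpha^{-1/2}V^+ .
\]
For symmetric $U$, let $LU$ be the symmetric part of $\A^*\A U$, and put $L_m=m^2L+1-m^2$. Thus $\langle U,LU\rangle=\|\A U\|^2$.

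\begin{lemma}\label{lem:calc}
The following hold for finite linear combinations of diagrams.
\begin{enumerate}
\item[(i)] If $U_1,\dots,U_s$ have the same type and $G$ is continuous with polynomial growth, the average of $G(\widehat U_1,\dots,\widehat U_s)$ over a given row, or over all entries, converges in $L^1$ to $\E G(U_1,\dots,U_s)$.
\item[(ii)] For square $U$ and rectangular $V$, the array $\widehat UX-\widehat{\A U}$ and the off-diagonal part of $\alpha^{-1}\widehat VX^{\mathsf T}-\widehat{\A^*V}$ tend to zero in the norm $\|\cdot\|$, in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider any simple rooted bipartite graph with $v$ inner vertices, of which $v_0$ are isolated. Its unnormalized labeling sum has $L^2$ norm
\begin{equation}\label{eq:count}
O\bigl(N^{(v+v_0)/2}\bigr).
\end{equation}
Indeed, distinct monomials are orthogonal, and a monomial determines the set of labels on the nonisolated inner vertices. Call a polynomial of bounded degree \emph{negligible} if its $L^2$ norm is $O(N^{-1/2})$. By hypercontractivity, all fixed moments of such polynomials in independent signs are controlled by the $L^2$ norm. Hence a negligible term stays negligible when multiplied by an entry of $\widehat D$.

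(i) Expand the entrywise product $\widehat D\widehat{D'}$ according to the inner vertices of $D$ and $D'$ that share a label, and delete doubled edges. If $h$ pairs are identified, only those $h$ vertices can become isolated inner vertices. By Eq.~\eqref{eq:count}, the normalized term is $O(N^{(v_0-h)/2})$. It is therefore negligible unless all $h$ become isolated. In that case every inner neighbor of an identified vertex is also identified, so the identification matches whole branches by isomorphisms. Summing the isolated labels cancels their normalization up to a factor $1+O(1/N)$, and the unmatched branches remain. An edge between the roots cancels if it occurs in both diagrams.

This is the multiplication rule for Wick products, together with $\epsilon^2=1$. Every polynomial identity among the limiting variables thus holds for the arrays up to negligible terms, off the diagonal in the square case.

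The row average of $\widehat D$ is negligible, by Eq.~\eqref{eq:count} with the right root made inner. Consequently, all empirical mixed moments of the primes and of $\epsilon$ in a row converge in $L^2$ to the limiting moments. These moments determine the limiting law. Each $\widehat U_j$ is a polynomial in these arrays up to a negligible term, and bounded higher moments give uniform integrability. This proves the claim for a row. Exchangeability of the rows gives it for all entries.

(ii) Suppose that the right root of $D$ has $n_1$ possible labels and that the opposite vertex type has $n_2$. Multiplication by $X$ or $X^{\mathsf T}$ sums over the old root and attaches a new one. The labelings that do not already use the new label give $\sqrt{n_1/N}\,\widehat{D^+}$.

In the remaining labelings, an inner vertex becomes the new root. The number of inner vertices is unchanged and there is an extra factor $N^{-1/2}$. The term is negligible unless the old root becomes isolated, which happens exactly when that inner vertex was its only neighbor. This case gives $(n_1-O(1))(Nn_2)^{-1/2}\widehat{D^-}$. Taking $(n_1,n_2)=(N,p)$ and $(p,N)$ proves (ii).
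\end{proof}

\subsection*{Return to finite matrices}

\begin{lemma}\label{lem:real}
Let $U$ be symmetric, take values in a compact set $\Sigma$, and satisfy $\langle U,\tau\rangle=1$. For every $\eta>0$, one can compute in polynomial time a symmetric $M$, with zero diagonal and other entries in $\Sigma$, such that with high probability
\[
|g(M)-1|\le\eta,\qquad
|\nu_m(M)-\langle U-\tau,L_m(U-\tau)\rangle|\le\eta\quad(0\le m\le1).
\]
\end{lemma}

\begin{proof}
Choose a symmetric finite combination $U'$ with rational coefficients and $\|U-U'\|\le\eta'$. Round each off-diagonal entry of $\widehat{U'}$ to the nearest point of a fixed finite $\eta'$-net in $\Sigma$. This takes polynomial time. By Lemma~\ref{lem:calc}(i), $\|M-\widehat{U'}\|\le2\eta'+o(1)$. The operator norm of $X$ converges to $1+\sqrt\alpha$ \cite{ybk}, so Lemma~\ref{lem:calc}(ii) gives $\|MX-\widehat{\A U'}\|=O(\eta')+o(1)$. Apply Lemma~\ref{lem:calc}(i) to the inner products and take $\eta'$ small.
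\end{proof}

\subsection*{Filters}

\begin{lemma}\label{lem:filter}
Let $R,R'$ be symmetric and composite, and let $k,k'$ be bounded measurable functions on the spectrum of $L$. Then
\[
\langle k(L)R,k'(L)R'\rangle=\langle R,R'\rangle\,\E[k(\ell)k'(\ell)],
\qquad \langle k(L)R,\tau\rangle=0 .
\]
If $\E k(\ell)=1$, then $(k(L)-1)R$ lies in the closed span of the primes and is therefore Gaussian.
\end{lemma}

\begin{proof}
Let $R_{u,v}$ be obtained by extending the left and right roots of every diagram in $R$ by paths of lengths $u$ and $v$. Both roots of a composite diagram have degree at least two. The lengths and the original diagram can therefore be recovered from the extension, and
\[
\langle R_{u,v},R'_{u',v'}\rangle=\langle R,R'\rangle\,1_{\{u=u',\,v=v'\}}.
\]
The extensions contain cycles, so they are orthogonal to all paths. They are prime unless $u=v=0$.

From the definitions, for even $u$ and even $v\ge2$,
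\begin{align*}
\alpha\A^*\A R_{u,0}&=\alpha R_{u,0}+\sqrt\alpha\,R_{u,2},\\
\alpha\A^*\A R_{u,v}&=\sqrt\alpha\,R_{u,v-2}+(1+\alpha)R_{u,v}+\sqrt\alpha\,R_{u,v+2}.
\end{align*}
These are the rows of the Jacobi matrix $W$ whose spectral measure at the first basis vector is the Marchenko--Pastur law. Exchanging the roots sends $R_{u,v}$ to $R_{v,u}$. Hence $L$ acts on symmetric arrays of coefficients as $(W\otimes I+I\otimes W)/(2\alpha)$, whose spectral measure at the index $(0,0)$ is the law of $\ell$. This proves the identities. It also shows that the coefficient of $R_{0,0}$ in $k(L)R$ is $\E k(\ell)$, which gives the last claim.
\end{proof}

We call $k$ a \emph{filter} if $\E k(\ell)=1$. The filter $k_*=1_{\{\ell=0\}}/(1-\theta)$ has $\Var k_*=b$ and $\ell k_*=0$.

\section{Derivation of the Correlated Rounding}\label{app:construct}

\begin{lemma}\label{lem:mart}
Let $f$ be a discretization function and let $0<t_0\le t_1\le\cdots$ converge to $1$. Put $t_{-1}=0$ and $d_l=\rho(t_l)-\rho(t_{l-1})$. Suppose that filters $k_l$ satisfy
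\begin{equation}\label{eq:clock}
t_{l+1}-t_l=d_l\Var k_l\qquad(l\ge0).
\end{equation}
Then there are a symmetric standard Gaussian $B$ and orthogonal symmetric composite elements $C_l$, with $\|C_l\|^2=d_l$, such that
\begin{equation}\label{eq:U}
\frac{f(B)}{f_1}-B=\sum_lC_l,\qquad
U:=\frac{f(B)}{f_1\sqrt{t_0}}=\tau+\frac1{\sqrt{t_0}}\sum_lk_l(L)C_l .
\end{equation}
In particular, $\langle U,\tau\rangle=1$ and
\begin{equation}\label{eq:norms}
\|U-\tau\|^2=\frac{1+\delta}{t_0}-1,\qquad
\|\A(U-\tau)\|^2=\frac1{t_0}\sum_ld_l\,\E[\ell k_l^2].
\end{equation}
\end{lemma}

\begin{proof}
Put $\psi_t(y)=\E f(y+\sqrt{1-t}\,z)/f_1-y$. If $G$ lies in the closed span of the square primes and has variance $t$, then
\[
\psi_t(G)=\sum_{d\ge2}(f_d/f_1)\,t^{d/2}h_d(G/\sqrt t).
\]
This is composite, with squared norm $\rho(t)$. Starting from $B_0=\sqrt{t_0}\,\tau$ and $R_{-1}=0$, define
\[
R_l=\psi_{t_l}(B_l),\qquad C_l=R_l-R_{l-1},\qquad
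B_{l+1}=B_l+(k_l(L)-1)C_l .
\]

Suppose that $B_0,\dots,B_l$ lie in the closed span of the primes and have independent increments and variances $t_0,\dots,t_l$. Then $R_0,\dots,R_l$ is a martingale, so $C_0,\dots,C_l$ are orthogonal with the stated norms. By Lemma~\ref{lem:filter}, $B_{l+1}-B_l$ lies in the same Gaussian space and is orthogonal to $\tau$ and to all earlier increments. It is thus independent of them, and its variance is $t_{l+1}-t_l$ by Eq.~\eqref{eq:clock}. This completes the induction.

The $B_l$ converge in $L^2$ to a standard Gaussian $B$. Also, $B_l+R_l=\E[f(B)/f_1\mid B_0,\dots,B_l]$ converges to $f(B)/f_1$. Summing the increments gives Eq.~\eqref{eq:U}. Equation~\eqref{eq:norms} follows from $\E f(B)^2=f_1^2(1+\delta)$ and Lemma~\ref{lem:filter}.
\end{proof}

We shall use the following \emph{constant schedule}. Let $k$ be a filter of variance $s$, and let $q\in(0,1]$ satisfy $s\rho'(q)\le1$. Put
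\begin{equation}\label{eq:const}
t_0=q-s\rho(q),\qquad t_{l+1}=t_0+s\rho(t_l).
\end{equation}
Since $\rho(q)\le q\rho'(q)/2$, we have $t_0\ge q/2$. The function $t_0+s\rho(t)-t$ is strictly decreasing on $[0,q]$ and vanishes at $q$. Hence $t_l\uparrow q$, and Eq.~\eqref{eq:clock} holds with $k_l=k$.

\begin{proof}[Proof of Theorem~\ref{th:round}]
Use the constant schedule with $k=k_*$ and with $q$ from Eq.~\eqref{eq:q}, so that $t_0=t_*$. If $q=1$, Lemma~\ref{lem:mart} applies and gives $\A(U-\tau)=0$.

If $q<1$, stop the schedule at an index $l_0$ and continue from $t_{l_0}$ to $1$ in equal steps $h$. On these steps take $k_l=1+\gamma_l(k_*-1)$, where $\gamma_l\ge0$ solves $\gamma_l^2bd_l=t_{l+1}-t_l$. Once $t_l=1$, take $k_l=1$. Since $\ell k_*=0$ and $\E\ell=1$, in all cases
\[
d_l\,\E[\ell k_l^2]=\Bigl(\sqrt{d_l}-\sqrt{(t_{l+1}-t_l)/b}\Bigr)^2 .
\]
The terms with $l<l_0$ vanish, and the term $l_0$ is at most $d_{l_0}+h/b$. On the uniform mesh, $d_l/h$ is the average of $\rho'$ over a cell. These averages converge to $\rho'$ in $L^1$ as $h\to0$, and the contribution of the last cell tends to zero. The sum over $l>l_0$ therefore tends to $\int_{t_{l_0}}^1(\sqrt{\rho'}-b^{-1/2})^2dt$.

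Taking $l_0$ large and then $h$ small, we bring Eq.~\eqref{eq:norms} arbitrarily close to Eq.~\eqref{eq:shaped}. Apply Lemma~\ref{lem:real} and multiply its output by $f_1\sqrt{t_*}$. This proves the claims about the entries and the noise.

For the update, we work with $M$ before this last rescaling. We have
\[
\A U=\alpha^{-1/2}\epsilon+\tau^++\A(U-\tau).
\]
The last term is a combination of the elements $(C_l)_{u,v}$ with $v$ odd. These are combinations of primes and are orthogonal to $\tau^+$. Thus $\epsilon\A U$ is Gaussian with mean $\alpha^{-1/2}$ and variance $1+\|\A(U-\tau)\|^2$. By Lemma~\ref{lem:calc}(i) and the approximation in Lemma~\ref{lem:real}, the empirical law of $\xi_i^\mu(MX)_{i\mu}$ can be made arbitrarily close to $\mathcal N(\alpha^{-1/2},1+\bar\nu_1)$. Likewise, $N^{-1}\sum_jM_{ij}^2$ is arbitrarily close to $1+\bar\nu_0$ outside an arbitrarily small fraction of rows.

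Given the patterns and $\mu$, the variable $\xi_i^\mu(Ms)_i/\sqrt N$ is a sum of independent terms of size $O(N^{-1/2})$. Its mean is $m\xi_i^\mu(MX)_{i\mu}$ and its variance is $(1-m^2)N^{-1}\sum_jM_{ij}^2$. By the central limit theorem, its law averaged over $i$ and $\mu$ is close to $\mathcal N(m\alpha^{-1/2},1+\bar\nu_m)$, uniformly in $m$. Taking the expectation of its sign gives the stated overlap.
\end{proof}

\section{Derivation of the Minimal Noise}\label{app:range}

\paragraph{The parameters.}
Let $f$ be the projection onto $[-c,c]$. Then $f_1=a$, the number $\rho(1)$ is the $\delta$ of Eq.~\eqref{eq:curve}, and
\[
\rho'(1)=\E f'(z)^2/a^2-1=(1-a)/a .
\]
As $x$ goes from $0$ to $\infty$, $\E k$ decreases strictly from $1/(1-a)$ to $\Pr[\ell_m=0]/(1-a)$. The latter is below one for every allowed $c$. Hence Eq.~\eqref{eq:x} has a unique solution, which is continuous in $c$. Since $0\le k\le1/(1-a)$, we have
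\begin{equation}\label{eq:stable}
\Var k\le a/(1-a)=1/\rho'(1).
\end{equation}

\paragraph{Upper bound.}
By Eq.~\eqref{eq:stable}, we may use the constant schedule with $q=1$. Lemma~\ref{lem:mart} gives $B$, $U$ and a composite $R=f(B)/a-B$ such that
\[
\|R\|^2=\delta,\qquad |U|\le r,\qquad V:=U-\tau=t_0^{-1/2}k(L)R .
\]
By Lemma~\ref{lem:filter}, $\langle V,L_mV\rangle=F$. Also, $1=\E U\tau<r\E|\tau|$, because $|U|<r$ with positive probability. Thus $r>\sqrt{\pi/2}$.

Lemma~\ref{lem:real} gives a matrix with entries in $[-r,r]$, gain $1+O(\eta)$ and noise $F+O(\eta)$. The gain of the entrywise matrix $r\sgn(T)$ tends to $r\sqrt{2/\pi}>1$. A convex combination with $\pm r\sgn(T)$, of weight $O(\eta)$, therefore makes the gain exactly one. It preserves the bound on the entries and changes the noise by $O(\eta)$. Hence $\nu_m^{\min}(r)\le F+o(1)$.

\paragraph{Lower bound.}
Put $\Lambda=B-f(B)$. Wherever $\Lambda\ne0$, we have $U=r\sgn\Lambda$, and so $\langle U,\Lambda\rangle=r\E|\Lambda|$. We have $B=\sqrt{t_0}\,\tau+(k(L)-1)R$ and $(1-a)k-1=-x\ell_mk$. It follows that
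\[
\Lambda=(1-a)B-aR=\sqrt{t_0}\,\bigl[(1-a)\tau-xL_mV\bigr].
\]
Taking the inner product with $-V$ gives
\begin{equation}\label{eq:dual}
\langle\tau,\Lambda\rangle-r\E|\Lambda|=x\sqrt{t_0}\,F .
\end{equation}

Choose a symmetric finite combination $V'$ with $\|V'-V\|\le\eta$, and put
\[
\Lambda'=\sqrt{t_0}\,\bigl[(1-a)\tau-xL_mV'\bigr].
\]
Let $Q$ be the bilinear form associated with the quadratic form in Eq.~\eqref{eq:nu}. Let $M$ be \emph{any} coupling matrix with $g(M)=1$ and $|M_{ij}|\le r$, and put $Y=M-T$. Then $Y$ is symmetric, has zero diagonal and bounded norm, and satisfies $\langle Y,T\rangle=1-\|T\|^2=o(1)$.

Lemma~\ref{lem:calc}(ii) and the Cauchy--Schwarz inequality give $Q(Y,\widehat{V'})=\langle Y,\widehat{L_mV'}\rangle+o(1)$, uniformly in $M$. By Lemma~\ref{lem:calc}(i) and Eq.~\eqref{eq:dual},
\begin{align*}
x\sqrt{t_0}\,Q(Y,\widehat{V'})&=\langle T-M,\widehat{\Lambda'}\rangle+o(1)\\
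&\ge\langle\tau,\Lambda'\rangle-r\E|\Lambda'|-o(1)\\
&\ge x\sqrt{t_0}\,F-O(\eta)-o(1).
\end{align*}
Since $Q$ is positive semidefinite and $Q(\widehat{V'},\widehat{V'})=F+O(\eta)+o(1)$,
\[
\nu_m(M)\ge2Q(Y,\widehat{V'})-Q(\widehat{V'},\widehat{V'})\ge F-O(\eta)-o(1).
\]
This proves the convergence in Theorem~\ref{th:range}(i).

\paragraph{The critical range.}
At $c=c_*$ we have $a=\theta$ and $b\rho'(1)=1$. The constant schedule with $k=k_*$ and $q=1$ gives $\A(U-\tau)=0$ and $|U|\le c_*/(\theta\sqrt{1-b\delta})$. Substituting
\[
\E f(z)^2=\theta-2c_*\varphi(c_*)+(1-\theta)c_*^2
\]
shows that this bound equals $r_c$. The argument for the upper bound now proves part (ii).

It remains to find the values taken by $r$. As $c\to0$, Eq.~\eqref{eq:stable} gives $\Var k\to0$, while $\delta\to\pi/2-1$. Hence $r\to\sqrt{\pi/2}$. If $m<1$, all $c$ are allowed and $r\ge c$ is unbounded. If $m=1$ and $a\uparrow\theta$, then
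\[
\E[k1_{\{\ell>0\}}]=1-\frac{1-\theta}{1-a}\to0 .
\]
Since $k$ is bounded, it converges to $k_*$ in $L^2$, and $r\to r_c$. Continuity in $c$ completes the proof of Theorem~\ref{th:range}. \qed

\section{Derivation of the Bounds for a Finite Alphabet}\label{app:lower}

\paragraph{The bound on $\nu_0$.}
By Lemma~\ref{lem:calc}(i), the empirical law of the off-diagonal $T_{ij}$ converges to that of $z$ in quadratic Wasserstein distance. The distance to a set is $1$-Lipschitz. Therefore $\|T-\lambda M\|^2\ge D_\Sigma-o(1)$, uniformly in $\lambda>0$ and in $\Sigma$-valued $M$. Taking $\lambda=g(M)/\|M\|^2$ gives $g(M)^2/\|M\|^2\le1-D_\Sigma+o(1)$. Hence
\[
\nu_0(M)=\|M\|^2/g(M)^2-2+\|T\|^2\ge\delta_\Sigma-o(1).
\]

\paragraph{The limit of low loading.}
The preceding bound gives $\nu_m\ge(1-m^2)\delta_\Sigma-o(1)$. Conversely, apply Theorem~\ref{th:round} to a $\Sigma$-valued $f$ with $\delta=\delta_\Sigma$. As $\alpha\to0$, we have $b\to0$, $q\to1$ and $t_*\to1$. Thus $\bar\nu_0\to\delta_\Sigma$ and $\bar\nu_1\le(\rho(1)-\rho(q))/t_*\to0$.

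\paragraph{The bound on $\nu_1$.}
Put $\kappa=K^{-1-4/\alpha}/160$. It suffices to exclude $\nu_1(M)\le\kappa^2/2$.

Fix a row $i$ and let $y=(T_{ij})_{j\ne i}$. Group the patterns into disjoint pairs $(\mu,\mu')$. For each pair, define a vector $e$ by
\[
e_j=(\xi_i^\mu\xi_j^\mu-\xi_i^{\mu'}\xi_j^{\mu'})/2\qquad(j\ne i).
\]
Condition on all the sums $\xi_i^\mu\xi_j^\mu+\xi_i^{\mu'}\xi_j^{\mu'}$, and on the unpaired pattern if there is one. This fixes $y$ and the supports of the vectors $e$. Their nonzero entries remain independent uniform signs.

With high probability, simultaneously for all $i$, every support has at least $2N/5$ elements and every interval of length $1/(4K)$ contains at most $N/(5K)$ of the $y_j$. The first fact is a binomial tail bound. The second follows from the central limit theorem and the Dvoretzky--Kiefer--Wolfowitz inequality, since the $y_j$ are independent before conditioning. On this event, for any vector $u$ with at most $K$ distinct values, each support contains at least $N/5$ indices with $|u_j-y_j|\ge1/(8K)$.

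Erd\H{o}s's inequality \cite{erdos} states that a randomly signed sum of $n$ numbers of modulus at least $h$ lies in a given open interval of length $2h$ with probability at most $n^{-1/2}$. For fixed $u$ and large $N$, it gives
\begin{equation}\label{eq:small}
\Pr\bigl[|e\cdot(u-y)|\le\kappa\sqrt N\bigr]\le20K\kappa,
\end{equation}
independently for the different pairs.

Suppose that $\nu_1(M)\le\kappa^2/2$. For some $i$, the corresponding row $u$ of $M/g(M)$ satisfies $\sum_e|e\cdot(u-y)|^2\le pN\kappa^2/4$. The inequality inside Eq.~\eqref{eq:small} then holds on a set $I$ of at least $p/4-1$ pairs.

Fix $I$ and the partition of the indices into the level sets of $u$. Among vectors constant on the parts, these inequalities define a nonempty polyhedron in dimension at most $K$. A minimal face of it is the solution set of at most $K$ of the inequalities taken as equalities. Replace $u$ by the point of least norm in this face. It now depends on at most $K$ of the vectors $e$, and Eq.~\eqref{eq:small} applies to the others in $I$.

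A union bound over the row, the partition, the set $I$ and the equalities bounds the probability by
\[
o(1)+N\,K^N\,2^{p/2}\,(2p+1)^K\,(20K\kappa)^{p/4-1-K}.
\]
Since $20K\kappa=K^{-4/\alpha}/8$, the second term is $2^{-p/4}$ times a factor bounded by a polynomial in $N$. This proves Theorem~\ref{th:lower}. \qed

\end{document}
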